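# On a Monotone Extension of a Sparse Regularization Model and Its Sharp Parameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** We replace the convex set in Moudafi's sparse regularization model by a maximal monotone operator, and ask when the resulting fixed-point system, with parameters $\lambda,\gamma>0$, still has a solution. We assume that the sensing matrix has orthonormal rows, that the zero set of the operator is bounded, and that the underlying inclusion has an $s$-sparse solution. First, we prove solvability whenever $(s-1)\lambda\le2\gamma$, and show that this bound is sharp for every $s\ge2$. Secondly, we show that $n$-cyclic monotonicity of any fixed finite order leaves the admissible ratio $\lambda/\gamma$ of order $1/s$, although subdifferentials require no restriction. Thirdly, for every $n$ and every ratio, we construct an affine, strongly monotone, $n$-cyclically monotone example in which a solution exists but the support of the iterates, from a suitable starting point, rotates forever.

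**Keywords:** $l_0$-norm; hard thresholding; maximal monotone operator; cyclic monotonicity; averaged mapping; fixed-point algorithm

**MSC:** 47H05; 47H09; 47H10; 65K10; 90C26

## 1. Introduction

Sparse signals are often reconstructed from incomplete Fourier data by penalizing the $l_0$-norm or a surrogate of it. Wu and Xu [1] used its Moreau envelope and solved the resulting model by alternating hard thresholding with an implicit step. Moudafi [2] extended their method from $Ky=r$ to $Ky\in Q$, with $Q$ closed and convex. His convergence proof has two parts. A descent argument, carried out for $\lambda/\gamma<(\sqrt5-1)/2$, shows that the support of the iterates eventually freezes. From then on, the proof uses only maximal monotonicity and the Krasnoselskii–Mann theorem.

It is therefore natural to replace the normal cone to $Q$ by an arbitrary maximal monotone operator, as in split monotone inclusions [3]. *Is there a bound on $\lambda/\gamma$, like the golden-ratio one, under which the model remains solvable and the support still freezes?* The question is also relevant to reconstruction with a mismatched adjoint, where the data term is not a gradient [4].

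Under the assumptions stated in the abstract, the answer is as follows.

- The exact bound for solvability is $\lambda/\gamma\le2/(s-1)$ (Theorems 1 and 2). In particular, the whole golden-ratio range is safe precisely when $s\le4$.
- Cyclic monotonicity of order proportional to $s$ suffices for any given ratio (Theorem 3). No fixed order improves the rate $1/s$ (Theorem 4).
- No bound on the ratio guarantees that the support freezes, whatever the finite order (Theorem 5).

Sharpness refers to the class of all admissible operators and matrices. The counterexamples have $K=I$.

For gradients, existence and convergence follow from descent [5,6]. Tam [7] and Dao and Tam [8] treat unions of averaged mappings, which include our iteration, but their convergence theorems assume a strong fixed point. With convex penalties, cocoercivity is enough for convergence when a solution exists [4,9]. We know of no earlier sharp existence theorem for hard thresholding without an objective function. Our existence proofs borrow backward elimination [10] and single-index replacement [11] from least squares. We also use Rockafellar's construction of convex potentials [12] and Asplund's theorem on rotations [13].

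## 2. A Monotone Sparse Regularization Model

Standard facts on monotone operators can be found in [9,14]. An operator $A$ is *$n$-cyclically monotone* if
$$\sum_{k=1}^n\langle z_k^*,z_{k+1}-z_k\rangle\le0\quad\text{whenever } z_k^*\in A(z_k),\ z_{n+1}=z_1 .$$
Order $2$ is monotonicity, and each order implies the lower ones. A maximal monotone operator has this property for all $n$ exactly when it is a subdifferential [12].

Let $A$ be maximal monotone on $\mathbb R^d$, with resolvent $J_A=(I+A)^{-1}$, and put $A_1=I-J_A$. As in [2], let $K:\mathbb R^N\to\mathbb R^d$ satisfy $KK^*=I$. We seek sparse solutions of $0\in A(Ky)$ through the system
$$x\in \operatorname{prox}_{\lambda\|\cdot\|_0}(y),\qquad y=x-\tfrac\lambda\gamma K^*A_1Ky, \tag{1}$$
and the algorithm
$$x^{k+1}\in \operatorname{prox}_{\lambda\|\cdot\|_0}(y^k),\qquad y^{k+1}=x^{k+1}-\tfrac\lambda\gamma K^*A_1Ky^{k+1}. \tag{2}$$
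If $A$ is the normal cone to $Q$, then $A_1=I-P_Q$, and these are (17) and (18) of [2].

The proximity mapping is hard thresholding at the level $\tau=\sqrt{2\lambda}$. It keeps entries of modulus greater than $\tau$, annuls those of modulus less than $\tau$, and may do either at equality. Set
$$t=\frac{\lambda}{\lambda+\gamma},\qquad B=\Big(1+\frac\lambda\gamma\Big)A,\qquad q(x)=K^*\big(J_B(Kx)-Kx\big),\qquad T=I+tq .$$

**Proposition 1.** *The second equation in (1) is equivalent to $y=Tx$. If $A$ is $n$-cyclically monotone, then, for any points $x^1,\dots,x^n,x^{n+1}=x^1$ and $q^k=q(x^k)$,*
$$\sum_{k=1}^n\langle q^k,x^{k+1}-x^k\rangle\ge\frac12\sum_{k=1}^n\|q^{k+1}-q^k\|^2. \tag{3}$$

**Proof.** Let $w=J_B(Kx)-Kx$, so that $-(1-t)w\in A(Kx+w)$. For $y=Tx$ we have $Ky=(Kx+w)-(1-t)w$, and hence $A_1Ky=-(1-t)w$. This gives the equation in (1). Its solution is unique because $K^*A_1K$ is monotone.

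For (3), apply the cyclic inequality to $-w^k\in B(Kx^k+w^k)$. Then use $\sum\langle w^k,w^{k+1}-w^k\rangle=-\frac12\sum\|w^{k+1}-w^k\|^2$ and the fact that $K^*$ is an isometry. □

Taking $n=2$ shows that $-q$ is firmly nonexpansive, so $T$ is $t/2$-averaged. Moreover, $q(x)=0$ if and only if $0\in A(Kx)$. Replacing $B$ by $cB(\cdot/c)$ rescales the threshold, so in a counterexample we may choose any convenient $\tau$.

For $S\subset\{1,\dots,N\}$, call $x$ *$S$-stationary* if $x_j=0$ for $j\notin S$ and $q_i(x)=0$ for $i\in S$. Such points are the fixed points of the averaged mapping $P_ST$, where $P_S$ is the coordinate projection. The pair $(x,Tx)$ solves (1) if and only if, for some $S$, the point $x$ is $S$-stationary and
$$|x_i|\ge\tau\quad(i\in S),\qquad t|q_j(x)|\le\tau\quad(j\notin S). \tag{4}$$

Our assumption, for an integer $s\ge1$, is the following.

**(H$_s$)** *The set $A^{-1}(0)$ is bounded, and $0\in A(Kx^*)$ for some $x^*$ with $\|x^*\|_0\le s$.*

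**Lemma 1.** *Under (H$_s$), an $S$-stationary point exists for every $S$.*

**Proof.** The maximal monotone operator $B^{-1}$ has a nonempty bounded value at $0$. It is therefore nonempty-valued and bounded, say by $C$, on a closed ball of radius $\varepsilon$ about $0$ ([14], 12.37–12.38).

Given $z\ne0$, let $w(z)=J_Bz-z$, $v=\varepsilon z/\|z\|$ and $z_v\in B^{-1}(v)$. Monotonicity gives
$$\langle w(z)+v,z\rangle\le-\langle w(z)+v,w(z)-z_v\rangle\le\tfrac14(\varepsilon+C)^2 .$$
Hence $\langle w(z),z\rangle<0$ for large $\|z\|$. By Brouwer's theorem, the subspace $K(\operatorname{ran}P_S)$ contains a point $z$ for which $w(z)$ is orthogonal to that subspace. Any $x\in\operatorname{ran}P_S$ with $Kx=z$ is $S$-stationary. □

Some assumption of this kind is needed even in the setting of [2]. Take $K=I$ and $Q=\{(u,v):0<u<\tau,\ v\ge c/(u(\tau-u))\}$. The first condition in (4) fails for $S=\{1,2\}$, there is no $\{2\}$-stationary point, and the second condition fails for $S\subset\{1\}$ when $c$ is large.

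## 3. A Sharp Fixed Point Theorem

The condition $(s-1)\lambda\le2\gamma$ is equivalent to $t\le2/(s+1)$.

**Theorem 1.** *Assume (H$_s$) and $(s-1)\lambda\le2\gamma$. Then (1) has a solution $(x,y)$ with $\operatorname{supp}x\subset\operatorname{supp}x^*$. It is obtained from $x^*$ by computing at most $s$ stationary points.*

**Proof.** Start with $x^0=x^*$ and $S_0=\operatorname{supp}x^*$, so that $q^0=0$. If some $i\in S_k$ has $|x_i^k|<\tau$, put $S_{k+1}=S_k\setminus\{i\}$ and choose an $S_{k+1}$-stationary point $x^{k+1}$. This stops after $r\le s$ steps, at a point satisfying the first condition in (4).

Consider the step that removes $i$, and let $\Delta=q^{k+1}-q^k$. The vector $\Delta$ vanishes on $S_{k+1}$, whereas $x^k-x^{k+1}$ is supported in $S_k$. Firm nonexpansiveness therefore gives $\|\Delta\|^2\le\Delta_ix_i^k$, that is,
$$\big\|\Delta-\tfrac12x_i^ke_i\big\|\le\tfrac12|x_i^k|<\tfrac\tau2 .$$
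Thus $|\Delta_i|<\tau$, and $|\Delta_j|<\tau/2$ for $j\neq i$. Each index is removed at most once, so $\|q^r\|_\infty\le(s+1)\tau/2$. Since $t\le2/(s+1)$, the second condition in (4) holds as well. □

**Theorem 2.** *Let $s\ge2$ and $(s-1)\lambda>2\gamma$. Take $N=d=s$ and $K=I$. There is a maximal monotone operator with affine graph and a unique zero for which (1) has no solution.*

**Proof.** Since $t>2/(s+1)$, we can choose $0<b<\tau$ with $t(s+1)b/2>\tau$. The affine isometry
$$Rx=\big((s+1)b-x_s,\ x_1+b,\ \dots,\ x_{s-1}+b\big)$$
has the unique fixed point $x^*=(b,2b,\dots,sb)$. The firmly nonexpansive mapping $(I+R)/2$ is the resolvent of a maximal monotone operator $B$ with affine graph, and $q=(R-I)/2$.

Suppose that $(x,Tx)$ solves (1). Every nonzero entry satisfies $x_j=(Rx)_j$ and $|x_j|\ge\tau>b$. Thus $x_{j-1}=0$ forces $x_j=0$, and the support is $\{1,\dots,k\}$ for some $0\le k\le s$.

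If $k=s$, then $x=x^*$ and $x_1=b$, which is impossible. If $k<s$, then $x_s=0$, so $(Rx)_j=(s+j)b$ for $j\le k+1$. It follows that $tq_{k+1}(x)=t(s+k+1)b/2>\tau$, contrary to (4). □

**Corollary 1.** *Let $\alpha\in(0,1)$ and $\tau>0$. Hard thresholding at level $\tau$, applied after $T$, has a fixed point for every $\alpha$-averaged $T:\mathbb R^N\to\mathbb R^N$ with nonempty bounded fixed point set if and only if*
$$\alpha\le\frac1{N+1}.$$

**Proof.** Such mappings are exactly those of the form $I+2\alpha(J_B-I)$ with $B^{-1}(0)$ nonempty and bounded. The two proofs above apply with $s=N\ge1$ and $t=2\alpha$, since neither uses $t<1$. □

## 4. Cyclic Monotonicity of Finite Order

We first show that a sufficiently high order restores solvability.

**Theorem 3.** *Assume (H$_s$), and let $A$ be $n$-cyclically monotone with*
$$n\ge1+s\,\frac{1+t^2}{1-t^2}.$$
*Then (1) has a solution. In particular, $n\ge1+3s/\sqrt5$ suffices throughout the range $\lambda/\gamma<(\sqrt5-1)/2$.*

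**Proof.** Start as in Theorem 1. Whenever (4) fails, remove from $S_k$ or add to it one offending index, and choose a new stationary point. Suppose that $n-1$ moves are made, consisting of $r$ removals and $a$ additions.

Apply (3) to the cycle $x^{n-1},\dots,x^1,x^0$. As $\langle q^k,x^k\rangle=0$ and $q^0=0$, we obtain
$$\sum_{k=0}^{n-2}\Big(\langle q^{k+1},x^k\rangle-\tfrac12\|q^{k+1}-q^k\|^2\Big)\ge0 .$$
Removing $i$ contributes at most $q_i^{k+1}x_i^k-\frac12(q_i^{k+1})^2<\tau^2/2$. Adding $j$ contributes at most $-\frac12(q_j^k)^2<-\tau^2/(2t^2)$. Hence $a<t^2r$. Since $r-a\le s$, we get
$$n-1=r+a<s(1+t^2)/(1-t^2),$$
a contradiction. The last assertion follows from $t<(3-\sqrt5)/2$. □

We next prove that a fixed order is not enough. Prescribing finitely many values and extending them does not work directly, because a maximal $n$-cyclically monotone operator need not be maximal monotone [15]. We use the following explicit operator instead.

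**Lemma 2.** *Fix $n\ge2$. For every sufficiently large integer $L$, there are an $n$-cyclically monotone, maximal monotone operator on $\mathbb R^2$ and points $(u_k,g_k)_{0\le k\le L}$ of its graph such that $h(k,l)=\langle g_k,u_l-u_k\rangle$ satisfies*
$$h(k,k-1)\ge-5,\qquad h(k,l)\ge0\ \ (l\ge k),\qquad h(0,L)\ge L^5 .$$

**Proof.** Put $b=L^{-2/3}$ and $Y=e^{bL}$. On $\Omega=[0,Y]\times[e^{-L},1]$, define
$$M(v,\omega)=\Big(v\omega^{2b},\ -\frac{1+bv^2\omega^{2b}}{\omega}\Big).$$
Consider a cycle of $n$ points of $\Omega$. Write $a_k=v_k\omega_k^b\in[0,Y]$ and $d_k=\log(\omega_{k+1}/\omega_k)$. The cyclic sum equals
$$\Sigma=-\frac12\sum(a_{k+1}-a_k)^2+\sum a_ka_{k+1}(e^{-bd_k}-1)-\sum(1+ba_k^2)(e^{d_k}-1).$$
Let $D=\max|d_k|$. Since $\sum d_k=0$, we have $\max d_k\ge D/n$.

If $bD>1/(24n^2)$, then $\Sigma\le3nY^2e^{bD}-e^{D/n}$. This is negative for large $L$, because $D>L^{2/3}/(24n^2)$ while $\log Y=L^{1/3}$.

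Suppose now that $bD\le1/(24n^2)$. Put $\bar a=\max a_k$ and $\delta=\bar a-\min a_k$. We use
$$e^{-bd_k}-1\le-bd_k+b^2D^2,\qquad e^{d}-1\ge d+\tfrac12d_+^2,\qquad |a_ka_{k+1}+a_k^2-2\bar a^2|\le4\bar a\delta .$$
Together with $\sum d_k=0$, these give
$$\Sigma\le-\frac{\delta^2}{2n}+4nb\bar a\delta D+nb^2\bar a^2D^2-\frac{b(\bar a-\delta)^2D^2}{2n^2}.$$
If $\bar a\le2\delta$, this is at most $\delta^2\big(12nbD-\frac1{2n}\big)\le0$. Otherwise, maximizing the first two terms in $\delta$ gives
$$\Sigma\le b\bar a^2D^2\Big(9n^3b-\frac1{8n^2}\Big)\le0$$
for large $L$.

Thus $M$ is $n$-cyclically monotone on $\Omega$, and so is its sum with the normal cone to $\Omega$. That sum is maximal monotone, since $M$ is continuous and monotone on the closed convex set $\Omega$ [16].

Finally, take $u_k=(e^{bk},e^{-k})$ and $g_k=M(u_k)$. Then
$$h(k,l)=e^{b(l-k)}-1+(1+b)(1-e^{-(l-k)}),$$
and the three bounds follow for large $L$. □

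**Lemma 3.** *For each $n\ge2$, there is $\eta\in(0,1]$ with the following property. For every $m$, some $n$-cyclically monotone, maximal monotone operator $M$ on a Euclidean space has graph points $(u_k,g_k)_{0\le k\le m}$ with*
$$\langle g_k,u_{k-1}-u_k\rangle\ge-1,\qquad\langle g_k,u_l-u_k\rangle\ge\eta(l-k)^4\quad(l\ge k).$$

**Proof.** Let $L_0\ge4$ be a power of two beyond which Lemma 2 applies. For each power of two $L\ge L_0$ and each block $[jL,(j+1)L]\subset[0,m]$, take a copy of that operator multiplied by $1/(5L)$. In this copy, assign to $k$ the point numbered $\min\{L,(k-jL)_+\}$. Take also the constant operator $1/2$ on $\mathbb R$, with points $u_k=k$. Let $M$ be the product of all these operators.

A backward step changes at most one copy of each length, so it contributes at least $-\frac12-\sum_L1/L\ge-1$.

For a forward step, all contributions are nonnegative. If $l-k\ge2L_0$, then $[k,l]$ contains a block of length $L>(l-k)/4$, which contributes at least $L^4/5$. For shorter steps, the constant operator contributes $(l-k)/2$. □

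**Theorem 4.** *For every $n\ge2$, there is a constant $C_n$ with the following property. Whenever $s\lambda\ge C_n(\lambda+\gamma)$, there is a strongly monotone, $n$-cyclically monotone, maximal monotone operator $A$ on some $\mathbb R^N$, $N\le s$, for which (1) with $K=I$ has no solution.*

Such an operator has a unique zero, so it satisfies (H$_s$).

**Proof.** Put $\beta=\sqrt{\eta/32}$, $C_n=64/\beta$ and $\tau=8$. Let $m$ be the largest even integer with $2m\le s$, and let $N=2m$. Then $m\ge s/4$ and $t\beta m/2\ge\tau$. We prescribe, for each $S$, a stationary point that violates (4).

*Step 1: the prescribed points.* Let $U=\{1,\dots,m\}$ and $V=\{m+1,\dots,2m\}$. For a set $S$, write $i=|U\setminus S|$ and $k=|V\setminus S|$. The table assigns to $S$ a type, possibly a marked index, and three numbers.

| Type | Condition | Marked index | $\ell$ | $\chi_0$ | $\psi$ |
|---|---|---|---|---|---|
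| I | $k=0,\ i<m$ | $\min(S\cap U)$ | $0$ | $i$ | $0$ |
| II | $i=0,\ k\ge1$ | none | $m/2$ | $0$ | $\beta^2m^2k$ |
| III | all other sets | $\min(S\cap V)$ if $k<m$ | $(k-m/2)_+$ | $m$ | $0$ |

Let $v_S=\ell\,e_{\min S^c}$, with $v_S=0$ if $S^c=\emptyset$, and put
$$q_S=\mathbf 1_{S^c}+\beta v_S .$$
Let $x_S$ equal $0$ outside $S$, $6$ at the marked index, and a large number $X$ elsewhere. A set with a marked index has an entry $6<\tau$. A set without one has $\ell=m/2$, and so $t\|q_S\|_\infty>\tau$. In either case, (4) fails for $(x_S,q_S)$.

For $1\le r\le m$, let $\chi_r=k$ if $i\ge r$, and $\chi_r=0$ otherwise. With the data of Lemma 3, define
$$\mathcal M=\prod_{r=0}^m\frac{M}{(r+1)^2},\qquad u_S=(u_{\chi_r})_{r=0}^m,\qquad g_S=\Big(\frac{g_{\chi_r}}{(r+1)^2}\Big)_{r=0}^m\in\mathcal M(u_S).$$
Finally, let $\phi_S=2|S^c|+\psi$.

*Step 2: a compatibility inequality.* We claim that, for large $X$ and all $S\neq S'$,
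$$\phi_{S'}-\phi_S+\langle q_S,x_{S'}\rangle+\langle g_S,u_{S'}-u_S\rangle>\tfrac12\|q_{S'}-q_S\|^2. \tag{5}$$
Primes will denote quantities attached to $S'$. If $S'\setminus S$ contains an index that is not marked in $S'$, then $\langle q_S,x_{S'}\rangle\ge X$, and (5) holds. Otherwise, either $S'\subset S$, or $S'\setminus S$ consists of the marked index of $S'$. Put
$$\Delta=|S\triangle S'|\ge1,\qquad G=\eta\sum_{r=0}^m\frac{(\chi_r'-\chi_r)_+^4}{(r+1)^2}.$$

If $S'\subset S$, no $\chi_r$ decreases, and the left side of (5) is at least $2\Delta+\psi'-\psi+G$.

In the second case, each $\chi_r$ decreases by at most one. Indeed, if $S'$ has type I, then $k=k'=0$, $\chi_0=i$ and $\chi_0'=i'\ge i-1$. If $S'$ has type III, then $\chi_0'=m$, $i'\ge i$ and $k'\ge k-1$. Consequently,
$$\langle g_S,u_{S'}-u_S\rangle\ge G-2,\qquad \langle q_S,x_{S'}\rangle\ge6,\qquad |S'^c|-|S^c|=\Delta-2,$$
and the same lower bound holds.

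The right side of (5) is at most $\Delta+\beta^2\|v_{S'}-v_S\|^2$. It therefore suffices to prove
$$1+\psi'-\psi+G>\beta^2\|v_{S'}-v_S\|^2. \tag{6}$$
The right side of (6) never exceeds $\beta^2m^2/2$. There are three cases.

(a) *$S'$ has type II.* Then $S'\subset S$, $i=0$ and $k'>k$. Hence $\psi'-\psi\ge\beta^2m^2$.

(b) *$S$ has type II and $S'$ does not.* Then $S'$ has type III, since type I would force $k=0$. Thus $\chi_0$ jumps from $0$ to $m$, and $G-\psi\ge\eta m^4-\beta^2m^3\ge\beta^2m^2$.

(c) *Neither set has type II.* Then $\psi=\psi'=0$, and we may assume that $\ell$ or $\ell'$ is positive. Since $k'\ge k-1$, this gives $k'\ge m/2$. Hence $S'$ has type III, $i'\ge1$ and $U\setminus S\subset U\setminus S'$.

- If $i'>i$, then $\chi_{i'}$ jumps from $0$ to $k'$, so $G\ge\eta(m/2)^4/(m+1)^2\ge\beta^2m^2/2$.
- If $i'=i$, then $\min S^c=\min S'^c$, and the right side of (6) is at most $\beta^2(k'-k)^2$. This is less than $1$ when $k'=k-1$. When $k'\ge k$, it is at most the term $r=1$ of $G$.

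This proves (5).

*Step 3: the operator.* Put
$$\xi_S=(x_S+q_S,u_S),\qquad a_S=(-q_S,-g_S),\qquad f_S=\phi_S-\tfrac12\|q_S\|^2.$$
Since $\langle q_S,x_S\rangle=0$, inequality (5) says exactly that $f_{S'}>f_S+\langle a_S,\xi_{S'}-\xi_S\rangle$. For small $\varepsilon>0$, the strongly convex function
$$f(\xi)=\max_S\Big\{f_S+\langle a_S,\xi-\xi_S\rangle+\tfrac\varepsilon2\|\xi-\xi_S\|^2\Big\}$$
therefore satisfies $a_S\in\partial f(\xi_S)$ for every $S$. Define
$$\mathcal B(z,u)=\partial f(z,u)+\{0\}\times\mathcal M(u),\qquad B(z)=\{p:(p,0)\in\mathcal B(z,u)\text{ for some }u\}.$$
Both operators are strongly monotone and $n$-cyclically monotone. Since $f$ is finite everywhere, $(z,u)\mapsto(z,0)+\mathcal B(z,u)$ is maximal monotone. It is also strongly monotone, hence onto. Thus $I+B$ is onto, and $B$ is maximal monotone.

By construction, $-q_S\in B(x_S+q_S)$, so $q(x_S)=q_S$. If $x$ is any $S$-stationary point, then (3) with $n=2$ gives $q(x)=q_S$, and strong monotonicity of $B$ gives $x=x_S$. Hence every stationary point violates (4). □

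For fixed $n$, Theorems 1 and 4 place the largest universally admissible ratio $\lambda/\gamma$ between $2/(s-1)$ and $C_n/(s-C_n)$, for all $s>C_n$.

## 5. Convergence Analysis

The second half of the convergence proof in [2] carries over unchanged.

**Proposition 2.** *Under (H$_s$), a sequence generated by (2) converges if and only if the support of $x^k$ is eventually constant. Its limit then solves (1).*

**Proof.** If the support is eventually $S$, then $x^{k+1}=P_STx^k$ for large $k$. This averaged mapping has a fixed point by Lemma 1, so the Krasnoselskii–Mann theorem gives convergence. Conversely, each change of support moves $x^k$ by at least $\tau$. The limit solves (1) because hard thresholding has a closed graph. □

When $A$ is a subdifferential satisfying (H$_s$), the support freezes for every ratio, by the classical argument of [5,6]. Indeed, $q=-\nabla f$ for a convex function $f$ that is bounded below and has a $1$-Lipschitz gradient. The function $tf+\lambda\|\cdot\|_0$ then decreases by at least $\frac{1-t}2\|x^{k+1}-x^k\|^2$ at each step with $k\ge1$.

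In the examples of Theorems 2 and 4, by contrast, every sequence changes its support infinitely often. We now show that freezing can also fail when a solution exists, however small $\lambda/\gamma$ is. The example is a Fourier multiplier in which one conjugate pair of frequencies has a small weight and a small phase error. Its mechanism is that of a stick–slip oscillation.

**Theorem 5.** *Let $n\ge2$, $N\ge\max\{3n,1000\}$, $K=I$ and $\lambda,\gamma>0$. There is a strongly monotone, $n$-cyclically monotone operator $A(x)=C(x-x^*)$, with $C$ a real circulant matrix, such that $(x^*,x^*)$ solves (1) and the following holds. From some initial point, the zero set of every sequence generated by (2) runs forever through*
$$\{0\},\ \{0,1\},\ \{1\},\ \{1,2\},\ \{2\},\ \dots\pmod N,$$
*spending finitely many steps at each set.*

**Proof.** Take $\tau=1$, index the coordinates modulo $N$, and identify $\mathbb C$ with the Euclidean plane. Put
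$$\omega_j=e^{2\pi\mathrm ij/N},\qquad \hat x=\sum_jx_j\omega_j,\qquad (Ez)_j=\tfrac2N\langle\omega_j,z\rangle,$$
so that $\widehat{Ez}=z$. Let $a=\tan(\pi/N)$, $\mu=1-3\mathrm ia$ and $\delta=t/100$. For small $\varepsilon>0$, define
$$\Lambda x=x-E\big((1-\varepsilon\mu)\hat x\big),\qquad x^*=\frac{3}{2N\delta\varepsilon}\mathbf 1,\qquad B(x)=\Lambda(100I-\Lambda)^{-1}(x-x^*).$$
The linear part of $B$ is $I/99$ on the orthogonal complement of $\operatorname{ran}E$. On $\operatorname{ran}E$, it is multiplication by $\varepsilon\mu/(100-\varepsilon\mu)$. For small $\varepsilon$, the argument of this number has modulus less than $3\pi/N\le\pi/n$. A plane rotation through an angle of at most $\pi/n$ is $n$-cyclically monotone [13,17], so $B$ has the required monotonicity properties. Also, $(x^*,x^*)$ solves (1) for small $\varepsilon$.

*The recursion.* Let $p=Tx-x=-\delta\Lambda(x-x^*)$, and write the next iterate as $x'=x+p-r$. The vector $r$ is supported on the zero set of $x'$, and $\|r\|_\infty\le1$. Put $\zeta=-\delta\varepsilon\hat x$ and $\nu=\mu\zeta-\hat r$. Since $\hat p=\mu\zeta$,
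$$\zeta'=\zeta-\delta\varepsilon\nu,\qquad p'=(1-\delta)p+\delta r+\delta E\big((1-\varepsilon\mu)\nu\big). \tag{7}$$
Below, the constants in $O(\cdot)$ depend only on $N$ and $\delta$. If $\|p\|_\infty\le2$, then
$$x_j=\frac{2}{N\delta\varepsilon}\Big(\frac34-\langle\omega_j,\zeta\rangle\Big)+O(1). \tag{8}$$
If moreover $x\ge0$, then $\zeta$ lies within $O(\varepsilon)$ of the regular polygon $\{z:\langle\omega_j,z\rangle\le3/4\text{ for all }j\}$. If at most two entries are thresholded, the last term of (7) is then at most $\delta/100$ in each coordinate, and $\|p'\|_\infty\le2$. These conditions will hold at every step.

Say that $x$ is in *state $j$* if
$$x_j=0,\quad x_l\ge1\ (l\ne j),\quad x_{j-1}\le2,\quad p_{j-1}>0,\quad |p_j|\le\tfrac12,\quad \|p\|_\infty\le2 .$$
To obtain a point in state $0$, take $x=x^*-E\zeta/(\delta\varepsilon)$, with $\zeta$ chosen so that $x_0=0$ and $x_{-1}=1$. Then $\zeta=\frac34(1-\mathrm ia)+O(\varepsilon)$ and $p=E(\mu\zeta)$, which give the remaining conditions. Start (2) at $y^0=Tx$. By cyclic symmetry, it suffices to show that state $0$ leads to state $1$ through the zero set $\{0,1\}$.

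*First stage: the zero set is $\{0\}$.* By (8), $\zeta=\frac34+\mathrm i\xi+O(\varepsilon)$ with $\xi=\operatorname{Im}\zeta$ and $|\xi|\le\frac34a+O(\varepsilon)$. Initially $\xi=-\frac34a+O(\varepsilon)$. All entries other than $x_0,x_{\pm1}$ are of order $1/\varepsilon$.

Put $G=\frac34+3a\xi-p_0$, which initially lies in $[0.24,1.26]$. For a step that preserves the zero set, $\hat r=p_0$, and (7) gives
$$\nu=G+\mathrm i\big(\xi-\tfrac94a\big)+O(\varepsilon),\qquad G'=\big(1-\tfrac{2\delta}N\big)G+O(\varepsilon).$$
By induction, $-O(\varepsilon)\le G\le1.27$. Hence $|p_0|<1$, and $x_0$ stays zero.

Next, $\operatorname{Im}\nu\in[-3a,-\frac32a]+O(\varepsilon)$. Therefore $\langle\omega_{-1},\nu\rangle\ge a\sin(2\pi/N)$, so $p_{-1}$ stays positive and $x_{-1}$ increases. Also, $\xi$ increases at each step by an amount between $a\delta\varepsilon$ and $4a\delta\varepsilon$.

By (8), $x_1\ge4$ until $\xi=\frac34a+O(\varepsilon)$, which takes a number of steps of order $1/\varepsilon$. From then on, $G=O(\varepsilon)$ and $|p_1|\le0.02$, so $x_1$ cannot jump across $[-1,1]$. Since $\xi$ cannot increase indefinitely, $x_1$ is eventually set to zero. Immediately afterwards, (7) gives
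$$|p_0-\tfrac34|\le0.01,\qquad|p_1|\le0.04 .$$

*Second stage: the zero set is $\{0,1\}$.* Now $\zeta=\frac34(1+\mathrm ia)+O(\varepsilon)$, and all other entries are of order $1/\varepsilon$. A direct computation gives
$$\mu\zeta=c_0+c_1\omega_1+O(\varepsilon),\qquad c_0=\tfrac32(1+a^2),\quad c_1=-\tfrac34(1+a^2).$$
For a step that preserves the zero set, (7) shows that $\sigma_\pm=p_0\pm p_1$ satisfy
$$\sigma_\pm'=\sigma_\pm+\tfrac{2\delta}N\big(1\pm\cos\tfrac{2\pi}N\big)\big(c_0\pm c_1-\sigma_\pm\big)+O(\varepsilon).$$
Thus $\sigma_+$ remains in $[0.69,0.81]$. The difference $\sigma_-$ remains above $0.69$, and would eventually exceed $2.2$ if the stage continued.

Consequently, $p_0\ge0.69$ throughout, and $p_0$ reaches $1$ after finitely many steps, each of size at most $\delta/100$. As long as $p_0\le1.01$, we have $|p_1|\le0.33$, so $x_1$ stays zero. The stage therefore ends with $x_0$ taking a value in $[1,1.01]$. By (7), the new point has $p_0>0$ and $|p_1|\le1/2$, so it is in state $1$. □

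## 6. Conclusions

The two parts of the argument in [2] behave differently when the convex set is replaced by a monotone operator. The Krasnoselskii–Mann part survives. Freezing of the support holds for subdifferentials under (H$_s$), but it is not guaranteed by any finite order of cyclic monotonicity, at any ratio $\lambda/\gamma$.

Solvability is intermediate. Under (H$_s$), it is guaranteed exactly in the range $(s-1)\lambda\le2\gamma$, where backward elimination produces a solution, and no fixed order of cyclic monotonicity improves the rate $1/s$. We have not determined the best constants $C_n$, the threshold for affine $n$-cyclically monotone operators with $n\ge3$, or the threshold for a prescribed incomplete Fourier matrix.

## References

1. Wu, T.; Xu, Y. Inverting incomplete Fourier transforms by a sparse regularization model and applications in seismic wavefield modeling. *J. Sci. Comput.* **2022**, *92*, 48.
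2. Moudafi, A. On an extension of a spare regularization model. *Mathematics* **2023**, *11*, 4285.
3. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
4. Chouzenoux, E.; Pesquet, J.-C.; Riddell, C.; Savanier, M.; Trousset, Y. Convergence of proximal gradient algorithm in the presence of adjoint mismatch. *Inverse Probl.* **2021**, *37*, 065009.
5. Blumensath, T.; Davies, M.E. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* **2008**, *14*, 629–654.
6. Lu, Z. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Math. Program.* **2014**, *147*, 125–154.
7. Tam, M.K. Algorithms based on unions of nonexpansive maps. *Optim. Lett.* **2018**, *12*, 1019–1027.
8. Dao, M.N.; Tam, M.K. Union averaged operators with applications to proximal algorithms for min-convex functions. *J. Optim. Theory Appl.* **2019**, *181*, 61–94.
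9. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
10. Couvreur, C.; Bresler, Y. On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM J. Matrix Anal. Appl.* **2000**, *21*, 797–808.
11. Soussen, C.; Idier, J.; Brie, D.; Duan, J. From Bernoulli–Gaussian deconvolution to sparse signal restoration. *IEEE Trans. Signal Process.* **2011**, *59*, 4572–4584.
12. Rockafellar, R.T. Characterization of the subdifferentials of convex functions. *Pac. J. Math.* **1966**, *17*, 497–510.
13. Asplund, E. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* **1970**, *18*, Part 1, 1–9.
14. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer, 1998.
15. Bauschke, H.H.; Wang, X. An explicit example of a maximal 3-cyclically monotone operator with bizarre properties. *Nonlinear Anal.* **2008**, *69*, 2875–2891.
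16. Rockafellar, R.T. On the maximality of sums of nonlinear monotone operators. *Trans. Am. Math. Soc.* **1970**, *149*, 75–88.
17. Bartz, S.; Bauschke, H.H.; Borwein, J.M.; Reich, S.; Wang, X. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Anal.* **2007**, *66*, 1198–1223.
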